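# Sharp Rates for Parameter-Free Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of not knowing the initial distance to optimality $d_0$ in stochastic convex optimization, including its leading constant and its second-order term. Suppose that stochastic gradients are bounded by $L$ and that $d_0$ is known only up to a factor $\rho$. For fixed $\delta\le 1/2$, the smallest optimality gap that $T$ gradient queries can guarantee with probability $1-\delta$ is
$$\frac{Ld_0}{\sqrt T}\Big(\sqrt{8\ln\ln\rho}+2\Phi^{-1}(1-\delta)+o(1)\Big)$$
as $\rho\to\infty$ with $T\gg(\ln\ln\rho)^2$, where $\Phi$ is the standard normal distribution function. This holds in every dimension, and our algorithm needs no upper bound on $d_0$. Previously published upper and lower bounds differ by an unbounded factor. The main tool is a betting game among candidate distances, in which learning the direction of the optimum has vanishing cost.

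## 1 Introduction

With $T$ stochastic gradients of norm at most $L$, stochastic gradient descent (SGD) minimizes a convex function to accuracy $O(Ld_0/\sqrt T)$, provided that its step size is tuned to the distance $d_0$ from the initial point to a minimizer. Parameter-free methods for stochastic convex optimization (SCO) receive only a crude lower estimate $r_\varepsilon$ of this distance. We ask exactly how much accuracy they must lose.

Suppose that $d_0\in[r_\varepsilon,\rho r_\varepsilon]$, and measure the optimality gap in units of $Ld_0/\sqrt T$. Online-to-batch conversion gives an expected gap of $O(\sqrt{\ln\rho})$ [18]. Carmon and Hinder [4] showed that a double logarithm suffices for guarantees that hold with probability $1-\delta$. The leading factor in their bound has order $\ln(\ln(\rho T)/\delta)$. They later proved a lower bound of order $\sqrt{\ln(\ln(\rho)/\delta)}$ [5]. To our knowledge, these are still the best published bounds for gradient queries; see also the account in [17].

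We identify the optimal gap up to an *additive* $o(1)$. Let $\gamma_\star(T,\rho,\delta)$ be the infimum of all $\gamma$ for which some $T$-query algorithm has gap at most $\gamma Ld_0/\sqrt T$, with probability at least $1-\delta$, on every problem with $d_0\in[r_\varepsilon,\rho r_\varepsilon]$. For fixed $\delta\in(0,1/2]$, we prove that
$$\gamma_\star(T,\rho,\delta)=\sqrt{8\ln\ln\rho}+2\Phi^{-1}(1-\delta)+o(1)\tag{1}$$
as $\rho\to\infty$ and $T/(\ln\ln\rho)^2\to\infty$, uniformly in the dimension.

The upper bound (Theorem 1) is non-asymptotic, and the algorithm is not told $\rho$. For all $T$ and $\delta$ it gives a factor $O(\sqrt{\ln(\ln(\rho)/\delta)})$, with no dependence on $T$. As in [4], the output stays within $O(d_0+r_\varepsilon)$ of the initial point. The lower bound (Theorem 2) holds in one dimension, even for algorithms that know $\rho$. Our improvement concerns the rate in terms of $L$. The theorem of [4] also adapts to the observed gradient norms, and ours does not.

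Finding the scale of $d_0$ resembles noisy binary search among about $\ln\rho$ alternatives. To attain (1), almost every query must carry as much information about the scale as possible, while the same queries also find a descent direction in high dimension. We achieve this with a betting game in which each candidate radius is represented by two players. The first learns a direction at the cost of only a constant factor in wealth. The second profits whenever the noise is less than maximal, which yields the exact Gaussian quantile. A short bisection then turns the record of the game into an output.

**Paper organization.** The rest of this section covers related work and notation. Section 2 introduces the game, and Section 3 builds the algorithm around it. Section 4 proves the upper bound, and Section 5 gives the lower bound.

### 1.1 Additional related work

**Parameter-free stochastic optimization.** Work following [4] includes dynamic step size schedules [13] and adaptation to unknown noise levels and Lipschitz constants [1, 15, 16, 23]. These bounds contain logarithmic factors and do not identify constants. Lawrence et al. [17] remove the dependence on $\rho$ from the *sample* complexity by norm-regularized empirical risk minimization. Their method requires access to entire sample functions. The term $c(r_t-s)$ in our game plays the role of their regularizer.

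**Online learning.** Zhang, Cutkosky and Paschalidis [22] found the optimal leading constant for parameter-free regret, where the overhead is $\sqrt{\ln\rho}$. Our game borrows several devices from online learning: wealth processes [6, 19], a separate learner for each radius [10], tilted averages of the learners' proposals [9], and the separation of magnitude from direction [8]. We handle constraints by the reduction of [7, 8]. The first player's potential is the one Pinelis [20] used for vector martingales.

**Noisy binary search.** Querying the median of a multiplicatively updated distribution is classical [3, 14], and [5] connected this problem to lower bounds for SCO. Gretta and Price [11] obtain the sharp leading constant for searching among $K$ monotone coins. We use their idea of showing that a small fraction of the queries are good and then retaining only the quantiles of the queries. Their bound has a relative error of order $(\ln K)^{-1/3}$, which would hide the second term of (1). We avoid this loss by using convexity. Our lower bound combines an asymmetric version of the instances in [5] with the change-of-measure converse from channel coding [21].

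### 1.2 Problem setup and notation

Let $f$ be convex on a closed convex set $\mathcal X\subseteq\mathbb R^d$, and let $x_0\in\mathcal X$. We assume that $f$ has a minimizer, let $x_\star$ be the one closest to $x_0$, and put $d_0=\|x_0-x_\star\|$ and $\bar d=\max\{d_0,r_\varepsilon\}$. The oracle model is that of [4].

**Assumption 1.** Conditionally on the past, a query at $x\in\mathcal X$ returns a vector $\mathcal O(x)$ with mean in $\partial f(x)$ and with $\|\mathcal O(x)\|\le L$ almost surely.

Outside the theorem statements we translate and rescale so that $x_0=0$, $f(0)=0$ and $L=r_\varepsilon=1$. For $r\ge0$ and $0\le a<b$, define
$$\mathcal X_r=\{x\in\mathcal X:\|x\|\le r\},\qquad \psi(r)=\min_{x\in\mathcal X_r}f(x),\qquad \operatorname{sl}(a,b)=\frac{\psi(a)-\psi(b)}{b-a}.$$
The function $\psi$ is convex and nonincreasing, and it equals $f(x_\star)$ on $[d_0,\infty)$. Hence $\operatorname{sl}$ is nonnegative and nonincreasing in each argument.

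**Conventions and standard facts.** Norms are Euclidean, and $[a]_+=\max\{a,0\}$. Constants in $O(\cdot)$ are absolute, and those in $O_\delta(\cdot)$ depend only on $\delta$. We use the Berry–Esseen theorem and the following three results.

* *Online gradient descent* [24]. Take $m$ projected steps of size $r/(G\sqrt m)$, with gradients of norm at most $G$. The linearized regret against any feasible point within distance $r$ of the start is at most $Gr\sqrt m$.
* *Azuma–Hoeffding.* If $X_1,\dots,X_m$ are adapted and $|X_i|\le a$, then $\sum_i(X_i-\mathbb E[X_i\mid\mathcal F_{i-1}])>za\sqrt m$ with probability at most $e^{-z^2/2}$, for every $z\ge0$.
* *Heyde–Brown* [12]. If $X_1,\dots,X_m$ are martingale differences whose conditional variances sum to $1$ almost surely, then $\sup_z|\mathbb P(\sum_iX_i\le z)-\Phi(z)|=O\big((\sum_i\mathbb EX_i^4)^{1/5}\big)$.

## 2 A betting game for the distance to optimality

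The game takes a set $\mathcal S\subset[1,\infty)$ of $K$ radii, a number of rounds $n$, a betting fraction $\eta$ and a price per unit radius $c$. We require
$$0<\eta\le\tfrac1{10},\qquad 0<c\le2\eta,\qquad \ln(4K)\le\eta^2n/2.\tag{2}$$
There are two players for each radius. Player $j$ has a radius $s_j$, a wealth $W_j$ that starts at $1/(2K)$, and a direction $w_j$ in the unit ball that starts at $0$. Round $t=1,\dots,n$ has four steps.

1. Choose $r_t>0$ and $y_t\in\mathbb R^d$ such that
$$\sum_jW_j\frac{r_t-s_j}{r_t+s_j}=0\qquad\text{and}\qquad\sum_jW_j\frac{y_t-s_jw_j}{r_t+s_j}=0.\tag{3}$$
2. Let $x_t$ be the projection of $y_t$ onto $\mathcal X$, and query $g_t=\mathcal O(x_t)$. Put $\tilde g_t=g_t+[-\langle g_t,e_t\rangle]_+e_t$, where $e_t$ is the unit vector along $y_t-x_t$, or zero if $y_t=x_t$.
3. Define the affine payoffs
$$h_{s,t}(w)=\frac{\langle\tilde g_t,y_t-sw\rangle+c(r_t-s)}{r_t+s},$$
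and multiply each $W_j$ by $1+\eta h_{s_j,t}(w_j)$.
4. The first player of radius $s$ moves to the direction $\tanh(\|S\|)S/\|S\|$ (zero if $S=0$), where $S=\eta\sum_{i\le t}\nabla h_{s,i}$. The second player takes a gradient ascent step of size $1/(2\eta\sqrt n)$ on $w\mapsto\ln(1+\eta h_{s,t}(w))$, projected onto the unit ball.

The first sum in (3) increases with $r_t$, so it has a unique root, which lies in $[\min\mathcal S,\max\mathcal S]$. This root is a smoothed weighted median of the radii. The game guarantees that no fixed radius and direction can earn much more than $\eta$ per round.

**Proposition 1.** Under (2), for every realization, every $s\in\mathcal S$ and every $\|w\|\le1$,
$$\sum_{t\le n}h_{s,t}(w)\le\eta n-\Big[\frac\eta2\Big(n-\sum_{t\le n}h_{s,t}(w)^2\Big)-2\sqrt n\Big]_++O(\eta^2n).$$

To see how this leads to (1), let $\mathbb E_t$ denote expectation given the history before the $t$th query of the game. For $u\in\mathcal X_s$, Lemma 1(b) below and convexity give
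$$\mathbb E_t\,h_{s,t}(u/s)\ \ge\ \frac{f(x_t)-f(u)+c(r_t-s)}{r_t+s}\ =\ c+\frac{f(x_t)-f(u)-2cs}{r_t+s}.\tag{4}$$
Every round with $f(x_t)>f(u)+2cs$ therefore pays more than $c$ in expectation. If $c$ is slightly larger than $\eta\approx\sqrt{2\ln(K)/n}$, we expect some rounds not to be of this kind. Their accuracy is $2cs\approx s\sqrt{8\ln(K)/n}$, and we will have $\ln K\approx\ln\ln\rho$. Section 4 makes this argument precise.

### 2.1 Proof of Proposition 1

We begin with the invariants of the game.

**Lemma 1.** In every round:

(a) $\|x_t\|\le\|y_t\|\le r_t$;

(b) $\|\tilde g_t\|\le1$, and $\langle\tilde g_t,y_t-u\rangle\ge\langle g_t,x_t-u\rangle$ for all $u\in\mathcal X$;

(c) $|h_{s,t}(0)|+\|\nabla h_{s,t}\|\le1+c$ for all $s\in\mathcal S$;

(d) the updated wealths are positive and sum to $1$.

*Proof.* Assume inductively that the wealths entering the round are positive and sum to $1$. By (3), $r_t$ and $y_t$ are averages of the $s_j$ and of the $s_jw_j$, with the same positive weights. Hence $\|y_t\|\le r_t$. Since $0\in\mathcal X$, projection does not increase the norm, which proves (a).

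The vector $\tilde g_t$ is either $g_t$ or its projection orthogonal to $e_t$, so $\|\tilde g_t\|\le1$. We have $\langle\tilde g_t,e_t\rangle\ge0$ by construction, and $\langle e_t,x_t-u\rangle\ge0$ because $x_t$ is a projection. Thus
$$\langle\tilde g_t,y_t-u\rangle\ge\langle\tilde g_t,x_t-u\rangle\ge\langle g_t,x_t-u\rangle.$$
This proves (b), and (c) follows from (a) and (b). The wealths stay positive because $\eta(1+c)<1$. Their sum is unchanged because (3) gives $\sum_jW_jh_{s_j,t}(w_j)=0$. ∎

Fix $s$ and write $h_t=h_{s,t}$. By (d), the directions $w_1,\dots,w_n$ used by either player of radius $s$ satisfy
$$\sum_t\ln(1+\eta h_t(w_t))\le\ln(2K).\tag{5}$$

*The first player.* Let $F(A,S)=e^A\cosh\|S\|$ and $b=\eta(1+c)\le0.12$. The gradient of $\cosh\|S\|$ is $\sinh(\|S\|)S/\|S\|$. Its Hessian has eigenvalues $\cosh\|S\|$ and $\sinh(\|S\|)/\|S\|$. Both the gradient and the Hessian therefore have norm at most $\cosh\|S\|$.

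If $|a|+\|v\|\le b$, it follows that $\varphi(\tau)=F(A+\tau a,S+\tau v)$ satisfies $|\varphi'|\le b\varphi$ and $\varphi''\le b^2\varphi$. So $\varphi''(\tau)\le b^2e^{b\tau}\varphi(0)$ for $\tau\ge0$, and Taylor's formula gives
$$\varphi(1)\le\varphi(0)+\varphi'(0)+(e^b-1-b)\varphi(0).$$
Apply this at $(A_t,S_t)=\eta\sum_{i<t}(h_i(0),\nabla h_i)$, with $(a,v)=\eta(h_t(0),\nabla h_t)$. The player's direction is chosen so that $\varphi'(0)/\varphi(0)=\eta h_t(w_t)$, which is at least $-b$. Hence
$$\frac{F(A_{t+1},S_{t+1})}{F(A_t,S_t)}\le(1+\eta h_t(w_t))\exp\Big(\frac{e^b-1-b}{1-b}\Big)=(1+\eta h_t(w_t))\,e^{\eta^2/2+O(\eta^3)}.$$
We have $F(A_1,S_1)=1$ and $F(A_{n+1},S_{n+1})\ge\frac12\exp(\eta\sum_th_t(w))$. Multiplying over $t$ and using (5) and (2), we get
$$\sum_th_t(w)\le\frac{\ln(4K)}\eta+\frac{\eta n}2+O(\eta^2n)\le\eta n+O(\eta^2n).\tag{6}$$

*The second player.* The functions $\ln(1+\eta h_t(\cdot))$ are concave, with gradients of norm at most $2\eta$ on the unit ball. The online gradient bound and (5) give
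$$\sum_t\ln(1+\eta h_t(w))\le\ln(2K)+2\eta\sqrt n.$$
Since $\ln(1+x)\ge x-x^2/2-|x|^3$ for $|x|\le1/2$, it follows that
$$\sum_th_t(w)\le\frac{\eta n}2+\frac\eta2\sum_th_t(w)^2+2\sqrt n+O(\eta^2n).\tag{7}$$
Taking the smaller of (6) and (7) proves the proposition. ∎

## 3 Algorithm description and analysis of its subroutines

The game needs a range of radii before it starts, and a rule for choosing the output after it ends. We obtain both by bisection, using a test for the slope of $\psi$. These subroutines may be inefficient by constant factors, because they receive a small share of the budget.

Throughout, $\ell=\ln(e/\delta)$. An integer $\kappa$, chosen in Section 3.3, serves as an estimate of $(\ln\ln d_0)/\ell$.

### 3.1 Slope tests

The following lemma combines SGD with integration of gradients along a segment. Its proof is in Appendix A.1.

**Lemma 2.** For $r,\tau>0$ and $p\in(0,1)$, there is a procedure $\mathrm{Probe}(r,\tau,p)$ that makes $2\lceil36\tau^{-2}\ln(4/p)\rceil$ queries and returns $x\in\mathcal X_r$ and $v\in\mathbb R$. With conditional probability at least $1-p$ it *succeeds*, meaning that
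$$f(x)\le\psi(r)+\tau r\qquad\text{and}\qquad|v-\psi(r)|\le\tau r.$$

For $b\ge2a>0$, the procedure $\mathrm{Test}(a,b,\theta,p)$ obtains values $v_a$ and $v_b$ from $\mathrm{Probe}(a,\theta/6,p)$ and $\mathrm{Probe}(b,\theta/6,p)$. It answers *steep* if $v_a-v_b\ge\theta(b-a)$, and *flat* otherwise. Since $a+b\le3(b-a)$, when both probes succeed we have
$$\text{steep}\ \Rightarrow\ \operatorname{sl}(a,b)\ge\theta/2,\qquad\text{flat}\ \Rightarrow\ \operatorname{sl}(a,b)\le3\theta/2.\tag{8}$$

We use tests to label integers. Given integers $i<j$ labelled steep and flat respectively, bisection finds a steep integer immediately followed by a flat one, using at most $\lceil\log_2(j-i)\rceil$ tests. It never tests an integer twice, and it does not need the labels to be monotone.

### 3.2 Selection subroutine

The procedure $\mathrm{Select}$ takes the radii $r_1,\dots,r_n$ visited by the game and proceeds as follows.

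1. Sort the radii, and keep those of rank $m,2m,3m,\dots$, where $m=\lceil n/(4\kappa)\rceil$.
2. Let $a_0<\dots<a_M$ be the elements of $\{1,2,4,\dots\}$ that lie in $[q/(4\kappa),8q]$ for some kept radius $q$. There are $O(\kappa\ln\kappa)$ of them.
3. Label $0$ steep and $M+1$ flat. Bisect, labelling $i$ by $\mathrm{Test}(a_{i-1},a_i,2c/3,\delta/\kappa^2)$, to find a steep $j$ with $j+1$ flat.
4. Return the point $\hat x$ produced by $\mathrm{Probe}(a_j,c/9,\delta/\kappa^2)$.

This uses $O(\ln\kappa)$ probes. Although their errors are of the same order as the target accuracy, the selection loses nothing against that target.

**Lemma 3.** Let $s\ge1$. Suppose that at least $n/(4\kappa)$ rounds satisfy
$$\psi(r_t)\le\psi(s)+2cs\qquad\text{and}\qquad r_t\le4\kappa s.\tag{9}$$
If all probes in $\mathrm{Select}$ succeed, then
$$f(\hat x)\le\psi(s)+2cs\qquad\text{and}\qquad\|\hat x\|\le\frac6c\big(\psi(s)+2cs-f(x_\star)\big).$$

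The proof is in Appendix A.2. Its main point is that, by convexity, doubling a good radius gains enough to pay for the errors of the probes.

### 3.3 Halving scheme for the range

Let $\rho_k=\exp(e^{k\ell})$. We label an integer $k$ by
$$\mathrm{Test}\big(\rho_k/2,\ \rho_k,\ \sqrt{k\ell/T},\ \delta/k^2\big).$$
This test costs $O(T\ln(k)/k)$ queries when $2\le k\le T$. We search from large $k$ downwards, so that the expensive tests at small $k$ are skipped when the range turns out to be large.

Let $\kappa_0\ge12$ be a large absolute integer. The procedure $\mathrm{Range}$ considers the integers $k=2^i\kappa_0$, for $i\ge0$, that satisfy $k\ell\le T/\kappa_0$. It tests them in decreasing order until one is steep.

* If there is no such integer, or if the largest is steep, it *aborts*.
* If all are flat, it returns $\kappa=\kappa_0$.
* Otherwise it has found a steep $k$ with $2k$ flat. It bisects between them and returns a flat $\kappa$ with $\kappa-1$ steep.

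**Lemma 4.** Let $\lambda\ge1$ satisfy $d_0\le\exp(e^\lambda)$, and suppose that all probes in $\mathrm{Range}$ succeed. If it aborts, then $T=O(\lambda+\ell)$. Otherwise
$$\kappa\ell\le\max\{\kappa_0\ell,\ \lambda+2\ell\}\qquad\text{and}\qquad\psi(\rho_\kappa)-f(x_\star)\le\tfrac32\sqrt{\kappa\ell/T}\,[d_0-\rho_\kappa]_+.$$

See Appendix A.3 for the proof.

### 3.4 The complete algorithm

Three absolute constants are fixed in the following order: $C_1$ in Proposition 3, and then $C_2$ and $\kappa_0$ in Lemma 5. Define
$$\pi_\nu(z)=\min\big\{e^{-z^2/2},\ 1-\Phi(z)+C_1\nu^{-1/3}\big\}.$$

> **Algorithm 1.** *Input:* budget $T$ and failure probability $\delta$, along with the normalization $x_0,L,r_\varepsilon$.
>
> 1. Run $\mathrm{Range}$ to obtain $\kappa$. If it aborts, return $\hat x=x_0$.
> 2. Let $\mathcal S=\{\min\{(1+1/\kappa)^i,\rho_\kappa\}:i=0,1,\dots\}$, and set
> $$n=T-\Big\lceil\frac{C_2T\ln^2\kappa}\kappa\Big\rceil,\qquad\nu=\sqrt{2\kappa\ell+2\ln(12\kappa)},\qquad\eta=\frac\nu{\sqrt n}.$$
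> 3. Let $z$ be the least nonnegative number with $\pi_\nu(z)\le(1-7/\kappa)\delta$, and set
> $$c=\frac{\eta+z/\sqrt n+C_1\eta^2}{1-1/\kappa}.$$
> 4. Play the game with $(\mathcal S,n,\eta,c)$, and return the output $\hat x$ of $\mathrm{Select}$.

**Lemma 5.** For suitable $C_2$ and $\kappa_0$, every run of Algorithm 1 makes at most $T$ queries. In every run that does not abort, (2) holds, $n\ge T/2$, $z\le\sqrt{2\ell}$, and $\mathrm{Select}$ makes at most $\kappa$ probes.

See Appendix A.4 for the proof.

## 4 Analysis of the optimality gap

We define an event on which the game visits enough good radii, bound its probability, and then deduce the rate. In Sections 4.1 and 4.2 we condition on a run of $\mathrm{Range}$ that does not abort.

### 4.1 A good event for the game

Let $s$ be the smallest element of $\mathcal S$ that is at least $\min\{\bar d,\rho_\kappa\}$, and let $u$ minimize $f$ over $\mathcal X_s$. Then $s\le(1+1/\kappa)\bar d$. Either $s\ge d_0$, or $s=\rho_\kappa\ge\|x_t\|$ for all $t$. In both cases
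$$\Delta_t:=f(x_t)-f(u)\ge0.\tag{10}$$
The good event is
$$\mathfrak E_z=\Big\{\sum_{t\le n}\mathbb E_t\,h_{s,t}(u/s)\le\eta n+z\sqrt n+C_1\eta^2n\Big\}.$$

**Proposition 2.** If $\mathfrak E_z$ holds and all probes succeed, then
$$f(\hat x)-f(x_\star)\le2c(1+1/\kappa)\bar d\qquad\text{and}\qquad\|\hat x\|\le13\bar d.$$

*Proof.* The threshold in $\mathfrak E_z$ equals $(1-1/\kappa)cn$, so summing (4) gives
$$\sum_t\frac{2cs-\Delta_t}{r_t+s}\ge\frac{cn}\kappa.$$
By (10), every summand is at most $2c$. A summand is negative if $\Delta_t>2cs$, and it is at most $c/(2\kappa)$ if $r_t>4\kappa s$. The number $N$ of remaining rounds therefore satisfies $2cN+cn/(2\kappa)\ge cn/\kappa$, so $N\ge n/(4\kappa)$. These rounds satisfy (9), because $\psi(r_t)\le f(x_t)$. Thus Lemma 3 applies.

If $s\ge d_0$, then $\psi(s)=f(x_\star)$. Otherwise $s=\rho_\kappa$, and Lemma 4 together with $c\ge\eta\ge\sqrt{\kappa\ell/T}$ gives $\psi(s)-f(x_\star)\le2c(d_0-s)$. In either case,
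$$\psi(s)+2cs-f(x_\star)\le2c\max\{s,d_0\}\le2c(1+1/\kappa)\bar d.$$
Both claims now follow from Lemma 3 and $\kappa\ge12$. ∎

### 4.2 The probability of the good event

**Proposition 3.** There is an absolute constant $C_1$ such that, whenever (2) and (10) hold and $\nu=\eta\sqrt n$, we have $\mathbb P(\mathfrak E_z^c)\le\pi_\nu(z)$ for all $z\ge0$.

The Gaussian part of this bound needs more than a central limit theorem. A martingale whose variance is only bounded above can stop moving once it reaches the threshold, which roughly doubles its tail probability. The negative term in Proposition 1 prevents this, because it rewards any substantial shortfall in variance by more than the resulting fluctuation. The proof is in Appendix B.1.

### 4.3 Sharp parameter-free rates

Combining Propositions 2 and 3 gives our main result, proved in Appendix B.2.

**Theorem 1.** Suppose that Assumption 1 holds, and let $T\in\mathbb N$, $\delta\in(0,1/2]$ and $r_\varepsilon>0$. Put $\ell=\ln(e/\delta)$ and $\bar d=\max\{d_0,r_\varepsilon\}$, and let $\lambda\ge1$ be any number with $d_0\le r_\varepsilon\exp(e^\lambda)$. Algorithm 1, which is given neither $d_0$ nor $\lambda$, makes at most $T$ queries. With probability at least $1-\delta$, its output satisfies
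$$\|\hat x-x_0\|\le13\bar d\qquad\text{and}\qquad f(\hat x)-f(x_\star)\le\Gamma\,\frac{L\bar d}{\sqrt T},$$
where $\Gamma$ obeys both
$$\Gamma\le\sqrt{8\lambda}+\sqrt{8\ln\tfrac1\delta}+O\Big(\frac{\ell\ln^2(2+\lambda/\ell)}{\sqrt{\lambda+\ell}}+\frac{\lambda+\ell}{\sqrt T}\Big)\tag{11}$$
and
$$\Gamma\le\sqrt{8\lambda}+2\Phi^{-1}(1-\delta)+O_\delta\Big(\lambda^{-1/6}+\frac\lambda{\sqrt T}\Big).\tag{12}$$

For all parameter values, the theorem gives a gap of $O(L\bar d\sqrt{(\lambda+\ell)/T})$. This follows from (11) when $\lambda+\ell\le T$, and from the distance bound otherwise. To compare with [4], take $r_\varepsilon=\varepsilon/(L\sqrt T)$. The gap is then
$$O\Bigg(\Big(\frac{Ld_0}{\sqrt T}+\frac\varepsilon T\Big)\sqrt{\ln\Big(\frac1\delta\ln\Big(e+\frac{Ld_0\sqrt T}\varepsilon\Big)\Big)}\Bigg).$$
The corresponding double logarithm appears squared in the headline bound of [4], and to the first power in the leading term of their refined bound.

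## 5 A matching lower bound

Neither of the two main terms in (12) can be reduced.

**Theorem 2.** For every $\delta\in(0,1)$ there are constants $\lambda_\delta$ and $C_\delta$ with the following property. Let $\lambda=\ln\ln\rho\ge\lambda_\delta$, $T\ge\lambda^2$, $d\ge1$ and $L,r_\varepsilon>0$. For every randomized algorithm making at most $T$ queries, there is a problem on $\mathbb R^d$, satisfying Assumption 1 and with $d_0\in[r_\varepsilon,\rho r_\varepsilon]$, on which
$$f(\hat x)-f(x_\star)>\frac{Ld_0}{\sqrt T}\Big(\sqrt{8\lambda}+2\Phi^{-1}(1-\delta)-C_\delta\Big(\frac{\ln\lambda}{\sqrt\lambda}+\frac\lambda{\sqrt T}\Big)\Big)$$
with probability greater than $\delta$.

The proof is in Appendix C. The hard functions have slope about $-2b$ to the left of the minimizer and are almost flat to its right. Locating the minimizer amounts to noisy binary search with bias $b$, which requires $b\sqrt T\approx\sqrt{2\lambda}+\Phi^{-1}(1-\delta)$. Stopping far short of the minimizer costs about $2bd_0$.

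Applying Theorem 1 with $\lambda=\ln\ln\rho$ and comparing with Theorem 2 proves (1) in the following quantitative form.

**Corollary 1.** For $\delta\in(0,1/2]$, $\lambda=\ln\ln\rho\ge\lambda_\delta$ and $T\ge\lambda^2$, in every dimension,
$$\Big|\gamma_\star(T,\rho,\delta)-\sqrt{8\lambda}-2\Phi^{-1}(1-\delta)\Big|=O_\delta\Big(\lambda^{-1/6}+\frac\lambda{\sqrt T}\Big).$$

For example, if $\rho$ is a fixed positive power of $T$, the optimal gap is asymptotic to $Ld_0\sqrt{8\ln\ln(T)/T}$. The constant is twice the one in the law of the iterated logarithm.

## A Proofs for Section 3

### A.1 Proof of Lemma 2

Let $m=\lceil36\tau^{-2}\ln(4/p)\rceil$ and $\zeta=\sqrt{2\ln(4/p)}$. Run $m$ steps of projected SGD on $\mathcal X_r$ from $0$, with step size $r/\sqrt m$, and let $x$ be the average of the query points $x_i$.

For a minimizer $u$ of $f$ on $\mathcal X_r$, we have $\sum_i\langle g_i,x_i-u\rangle\le r\sqrt m$, and each summand has magnitude at most $2r$. By Azuma–Hoeffding and convexity,
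$$0\le f(x)-\psi(r)\le(1+2\zeta)r/\sqrt m$$
except with probability $p/4$.

Next draw $\omega_1,\dots,\omega_m$ independently and uniformly from $[0,1]$, and set $v=\frac1m\sum_i\langle\mathcal O(\omega_ix),x\rangle$. The function $\omega\mapsto f(\omega x)$ is convex and Lipschitz. Given $\omega_i$, the mean of the $i$th summand is a subgradient of this function at $\omega_i$, so it equals the derivative for almost every $\omega_i$. Each summand therefore has conditional mean $f(x)-f(0)=f(x)$ and magnitude at most $r$.

Hence $|v-f(x)|\le\zeta r/\sqrt m$ except with probability $p/2$. The lemma follows because $1+3\zeta\le6\sqrt{\ln(4/p)}\le\tau\sqrt m$. ∎

### A.2 Proof of Lemma 3

Since $\psi$ is nonincreasing, (9) defines an interval of radii. The rounds satisfying (9) thus occupy at least $m$ consecutive ranks, so some kept radius $q\ge1$ satisfies (9). We claim that some $a_i<2s$ obeys
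$$\psi(a_i)+ca_i\le\psi(s)+2cs.\tag{13}$$

If $q\ge s/4$, take the power of two in $[s,2s)$. It lies in $[q/(4\kappa),8q]$, so it is one of the $a_i$, and it satisfies (13) by monotonicity of $\psi$.

If $q<s/4$, let $a_i$ be the power of two in $[2q,4q)$. Then $q<a_i<s$, and convexity gives
$$\psi(a_i)-\psi(s)\le\frac{s-a_i}{s-q}\,2cs\le2cs-2c(a_i-q)\le2cs-ca_i.$$
This proves the claim.

The final probe gives $f(\hat x)\le\psi(a_j)+ca_j/9$ and $\|\hat x\|\le a_j$. We now compare $i$ with $j$.

*Suppose $i\ge j$.* If $i>j$, then $j+1$ was tested and found flat, so (8) gives $\operatorname{sl}(a_j,a_i)\le\operatorname{sl}(a_j,a_{j+1})\le c$. Thus, whether $i>j$ or $i=j$,
$$f(\hat x)\le\psi(a_i)+c(a_i-a_j)+ca_j/9\le\psi(a_i)+ca_i.$$
Also $\|\hat x\|\le a_i<2s$, while the claimed bound on $\|\hat x\|$ is at least $12s$.

*Suppose $i<j$.* Then $j$ was tested and found steep. By (8) and $a_j\ge2a_{j-1}$,
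$$\psi(a_i)-\psi(a_j)\ge\psi(a_{j-1})-\psi(a_j)\ge\frac c3(a_j-a_{j-1})\ge\frac{ca_j}6.$$
Hence $f(\hat x)\le\psi(a_i)$ and $\|\hat x\|\le a_j\le\frac6c(\psi(a_i)-f(x_\star))$.

In both cases, (13) completes the proof. ∎

### A.3 Proof of Lemma 4

If $k$ is steep, then (8) shows that $\psi$ is not constant on $[\rho_k/2,\rho_k]$, so $d_0>\rho_k/2$. Therefore $e^\lambda>e^{k\ell}-\ln2\ge e^{k\ell-1}$, which gives $k\ell\le\lambda+1$.

If $\mathrm{Range}$ aborts, then either $T<\kappa_0^2\ell$, or some steep $k$ has $2k\ell>T/\kappa_0$. In both cases $T=O(\lambda+\ell)$.

If it returns $\kappa>\kappa_0$, then $\kappa-1$ is steep, so $\kappa\ell\le\lambda+1+\ell\le\lambda+2\ell$. Finally, the returned $\kappa$ is always flat. When $d_0>\rho_\kappa$, this gives
$$\operatorname{sl}(\rho_\kappa,d_0)\le\operatorname{sl}(\rho_\kappa/2,\rho_\kappa)\le\tfrac32\sqrt{\kappa\ell/T}.$$
When $d_0\le\rho_\kappa$, we have $\psi(\rho_\kappa)=f(x_\star)$. ∎

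### A.4 Proof of Lemma 5

*Query budget.* Since $\ln(4k^2/\delta)=O(\ell\ln k)$, the test at $k$ costs $O(T\ln(k)/k)$ queries. An aborted run makes at most one test, which fits in the budget if $\kappa_0$ is large.

In any other run, all tested integers are at least $\kappa/2$. The halving tests form a geometric sequence of indices, so together they cost $O(T\ln(\kappa)/\kappa)$. The bisection makes $O(\ln\kappa)$ further tests, each of at most that cost.

$\mathrm{Select}$ makes $O(\ln\kappa)$ probes. Each costs $O(T\ln(\kappa)/\kappa)$, because $c\ge\eta\ge\sqrt{\kappa\ell/T}$. The total outside the game is therefore at most $C_2T\ln^2(\kappa)/\kappa$, for an absolute $C_2$ that does not depend on $\kappa_0$. The definition of $n$ reserves this many queries.

*Parameter conditions.* Recall that $\kappa\ge\kappa_0$ and $T\ge\kappa_0\kappa\ell$. For large $\kappa_0$, we have $n\ge T/2$, and $\mathrm{Select}$ makes at most $\kappa$ probes. Since $\nu^2\le4\kappa\ell$, we get $\eta^2\le8/\kappa_0$. Since $(1-7/\kappa)\delta\ge\delta/e$, we get $z\le\sqrt{2\ell}\le\nu/\sqrt\kappa$. Consequently
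$$\frac c\eta\le\frac{1+\kappa^{-1/2}+C_1\eta}{1-1/\kappa}.$$
For large $\kappa_0$, these bounds give $\eta\le1/10$ and $c\le2\eta$. Finally,
$$K\le\frac{e^{\kappa\ell}}{\ln(1+1/\kappa)}+2\le3\kappa e^{\kappa\ell},$$
so $\ln(4K)\le\nu^2/2=\eta^2n/2$. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 3

Condition (2) implies $1\le\nu\le\sqrt n$. Write $h_t=h_{s,t}(u/s)$, and define
$$\xi_t=\frac{\langle\tilde g_t,y_t-u\rangle}{r_t+s},\qquad\mu_t=\mathbb E_t\xi_t,\qquad D=\sum_t(\mu_t-\xi_t),\qquad V=\sum_t\mathbb E_t(\xi_t-\mu_t)^2.$$
By Lemma 1 and (10), we have $|\xi_t|\le1$ and $0\le\mu_t\le1$. In particular $V\le n$. The difference $h_t-\xi_t$ is predictable and has magnitude at most $c$, so
$$\sum_t\mathbb E_th_t=\sum_th_t+D.\tag{14}$$

*The exponential bound.* For large $C_1$, (14) and Proposition 1 show that $\mathfrak E_z^c$ implies $D>z\sqrt n$. By Azuma–Hoeffding, this has probability at most $e^{-z^2/2}$.

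*The Gaussian bound.* Let $\mathfrak B$ be the event that $D\le\eta n$ and $\sum_t(\xi_t^2-\mathbb E_t\xi_t^2)\le\eta n$. Azuma–Hoeffding gives $\mathbb P(\mathfrak B^c)\le2e^{-\nu^2/2}$. On $\mathfrak B$, Proposition 1 yields
$$\sum_t\mu_t^2\le\sum_t\mu_t\le D+\sum_th_t+cn=O(\eta n),$$
and therefore
$$\sum_th_t^2\le\sum_t\xi_t^2+3cn\le V+\sum_t\mu_t^2+\eta n+3cn\le V+O(\eta n).$$
Let $U=1-V/n\in[0,1]$. Substituting the last display into Proposition 1 gives, on $\mathfrak B$,
$$\sum_th_t\le\eta n-\sqrt n\,[\nu U/2-2]_++O(\eta^2n).$$
By (14), for large $C_1$ the event $\mathfrak E_z^c\cap\mathfrak B$ thus implies
$$D/\sqrt n>z+[\nu U/2-2]_+.\tag{15}$$

We now add the missing variance, a standard step in martingale limit theory (see, e.g., [2]). Let $\zeta_1,\dots,\zeta_n$ be independent uniform signs, revealed after the game. Put
$$Z=\frac1{\sqrt n}\sum_i\zeta_i,\qquad N=\frac D{\sqrt n}+\sqrt U\,Z.$$
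Then $N$ is a sum of $2n$ martingale differences, each of magnitude at most $2/\sqrt n$, whose conditional variances sum to $V/n+U=1$. By the Heyde–Brown bound, the distribution function of $N$ is uniformly within $O(n^{-1/5})$ of $\Phi$.

Set $a=\nu^{1/6}/4$ and $U'=[U-4/\nu]_+$. Then
$$a\sqrt U\le\frac{2a}{\sqrt\nu}+a\sqrt{U'}\le\frac{2a}{\sqrt\nu}+\frac{a^2}{2\nu}+\frac{\nu U'}2\le\nu^{-1/3}+[\nu U/2-2]_+.$$
So (15) and $Z\ge-a$ together imply $N>z-\nu^{-1/3}$. We conclude that
$$\mathbb P(\mathfrak E_z^c)\le1-\Phi(z-\nu^{-1/3})+O(n^{-1/5})+e^{-a^2/2}+2e^{-\nu^2/2}\le1-\Phi(z)+O(\nu^{-1/3}).$$
The last step uses $n\ge\nu^2$ and the Lipschitz continuity of $\Phi$. Increasing $C_1$ only enlarges $\mathfrak E_z$, so we may take $C_1$ to exceed the last implicit constant as well. ∎

### B.2 Proof of Theorem 1

The query bound is part of Lemma 5.

*Failure probability.* Charge each probe its parameter $p$, and charge the game $(1-7/\kappa)\delta$. Each charge is determined before the corresponding call. It bounds the conditional probability that the probe fails or, for the game, that $\mathfrak E_z$ fails. The probability of any failure is therefore at most the expected total charge.

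An aborted run is charged at most $2\delta/\kappa_0^2\le\delta$. In any other run, $\mathrm{Range}$ tests distinct integers that are at least $\kappa/2$, and $\mathrm{Select}$ makes at most $\kappa$ probes. The total charge is then at most
$$\sum_{k\ge\kappa/2}\frac{2\delta}{k^2}+\Big(1-\frac7\kappa\Big)\delta+\frac\delta\kappa\le\delta,$$
because the first sum is at most $2\delta/(\kappa/2-1)\le6\delta/\kappa$. From now on, assume that no failure occurs.

*Aborted runs.* Here $\hat x=x_0$, and the gap is at most $d_0$. By Lemma 4, we may take $\Gamma=\sqrt T=O((\lambda+\ell)/\sqrt T)$, which satisfies (11) and (12).

*Other runs.* Proposition 2 gives the distance bound. It also gives the gap bound with
$$\Gamma=2\,\frac{1+1/\kappa}{1-1/\kappa}\sqrt{\frac Tn}\Big(\nu+z+\frac{C_1\nu^2}{\sqrt n}\Big).$$
We have $T/n=1+O(\ln^2(\kappa)/\kappa)$, $\nu=\sqrt{2\kappa\ell}\,(1+O(\ln(\kappa)/\kappa))$ and $z\le\sqrt{2\ell}$. Lemma 4 gives $\kappa\ell=O(\lambda+\ell)$. Hence
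$$\Gamma\le\sqrt{8\kappa\ell}+2z+O\Big(\sqrt{\frac\ell\kappa}\,\ln^2\kappa\Big)+O\Big(\frac{\lambda+\ell}{\sqrt T}\Big).\tag{16}$$
The last term is allowed in both (11) and (12). The two middle terms sum to at most $C_3\sqrt\ell$, for an absolute constant $C_3$. Let $k_1=\max\{\kappa_0,C_3^2\}$, and consider three cases.

1. *Suppose $\lambda\le k_1\ell$.* Then $\kappa=O(1)$, so the first three terms of (16) sum to $O(\sqrt\ell)$. The first error term of (11) is $\Omega(\sqrt\ell)$ in this case, so it covers them. The term $O_\delta(\lambda^{-1/6})$ in (12) also covers them, since $\lambda=O_\delta(1)$.

2. *Suppose $\lambda>k_1\ell$ and $\kappa\ell\le\lambda/4$.* Then the first three terms sum to at most $\sqrt{2\lambda}+C_3\sqrt\ell\le\sqrt{8\lambda}$. Both bounds follow, as $\Phi^{-1}(1-\delta)\ge0$.

3. *Suppose $\lambda>k_1\ell$ and $\kappa\ell>\lambda/4$.* Lemma 4 gives $\kappa\ell\le\lambda+2\ell$. Thus $\kappa=\Theta(\lambda/\ell)$ and $\sqrt{8\kappa\ell}\le\sqrt{8\lambda}+O(\ell/\sqrt\lambda)$, and (16) becomes
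$$\Gamma\le\sqrt{8\lambda}+2z+O\Big(\frac{\ell\ln^2(2+\lambda/\ell)}{\sqrt{\lambda+\ell}}+\frac{\lambda+\ell}{\sqrt T}\Big).$$
The first branch of $\pi_\nu$ gives $z\le\sqrt{2\ln(1/\delta)}+O(1/\kappa)$, which proves (11). Once $\lambda$ exceeds a constant depending on $\delta$, the second branch gives
$$z\le\Phi^{-1}\big(1-\delta+7\delta/\kappa+C_1\nu^{-1/3}\big)=\Phi^{-1}(1-\delta)+O_\delta(\lambda^{-1/6}).$$
For smaller $\lambda$, the final bound on $z$ holds because $z\le\sqrt{2\ell}$. This proves (12). ∎

## C Proof of Theorem 2

Take $\lambda_\delta$ large enough for the estimates below. Let $z_\delta=\Phi^{-1}(1-\delta)$, and let $t\in[z_\delta-1,z_\delta]$ be a number to be chosen at the end. Set
$$b=\frac{\sqrt{2\lambda}+t}{\sqrt T}\in(0,\tfrac12],\qquad\theta=\frac1\lambda,\qquad\beta=(1-\theta)b,$$
$$\alpha_-=\frac{(2-\theta)b}{1+\beta},\qquad\alpha_+=\frac{\theta b}{1+\beta}.$$

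*The instances.* Let $K=\lfloor\ln\rho/\ln(3\lambda^2)\rfloor$, and let $R_k=(3\lambda^2)^k\in[1,\rho]$ for $k=1,\dots,K$. All functions and oracle answers involve only the first coordinate, which we denote by $x$. Define
$$f_k(x)=\max\{\alpha_-(R_k-x),\ \alpha_+(x-R_k)\}.$$
This function has minimum value $0$, and $d_0=R_k$.

Let $\sigma_k(x)=1$ if $x\ge R_k$, and $\sigma_k(x)=-1$ otherwise. At $x$, the oracle draws a sign $\zeta$ with mean $b\sigma_k(x)$ and returns $(\zeta-\beta)/(1+\beta)$. This answer has magnitude at most $1$. Its mean is $\alpha_+$ for $x\ge R_k$ and $-\alpha_-$ for $x<R_k$, so Assumption 1 holds.

Let $\gamma=(1-\theta)\alpha_-$, and let $E_k$ be the event $f_k(\hat x)\le\gamma R_k$. On $E_k$ we have
$$\theta R_k\le\hat x\le(1+\gamma/\alpha_+)R_k\le2R_k/\theta.$$
Since $R_{k+1}/R_k>2/\theta^2$, the events $E_k$ are disjoint.

*Change of measure.* We may assume that the algorithm makes exactly $T$ queries. Let $P_k$ be the joint law of its random seed and the signs $\zeta_1,\dots,\zeta_T$ on instance $k$. Let $Q$ be the corresponding law when the signs are independent and uniform. By disjointness, some $k$ has $Q(E_k)\le1/K$. Fix this $k$.

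The log-likelihood ratio is
$$H=\ln\frac{dP_k}{dQ}=\sum_{i\le T}\ln(1+bY_i),\qquad Y_i=\sigma_k(x_i)\zeta_i.$$
Splitting $E_k$ according to whether $H>\ln(K/\lambda)$, we get
$$P_k(E_k)\le P_k\big(H>\ln(K/\lambda)\big)+\frac K\lambda\,Q(E_k)\le P_k\big(H>\ln(K/\lambda)\big)+\frac1\lambda.\tag{17}$$

Under $P_k$, each $Y_i$ is a sign with conditional mean $b$, whatever the query. The $Y_i$ are therefore independent and identically distributed. We can write
$$\ln(1+bY_i)=\tfrac12\ln(1-b^2)+Y_i\operatorname{artanh}b,$$
which has mean $b^2/2+O(b^4)$ and standard deviation $b(1+O(b^2))$. Using $T\ge\lambda^2$, we obtain
$$\mathbb E H=\lambda+t\sqrt{2\lambda}+O_\delta(1),\qquad\sqrt{\operatorname{Var}H}=\sqrt{2\lambda}+O_\delta(1).$$
Also $\ln(K/\lambda)=\lambda+O(\ln\lambda)$. Since $b\le1/2$, the Berry–Esseen theorem applies to $H$ with error $O(T^{-1/2})$. Together with (17), it gives
$$P_k(E_k^c)\ge\Phi(-t)-O_\delta\Big(\frac{\ln\lambda}{\sqrt\lambda}\Big),$$
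uniformly over $t\in[z_\delta-1,z_\delta]$.

*Choice of $t$.* We have $\Phi(-z_\delta)=\delta$, and the derivative of $\Phi$ is bounded below on $[-z_\delta,1-z_\delta]$. So we can take $t=z_\delta-C'_\delta\ln(\lambda)/\sqrt\lambda$, with $C'_\delta$ large enough that $P_k(E_k^c)>\delta$. On $E_k^c$ the optimality gap exceeds $\gamma d_0$, and
$$\gamma\sqrt T=\frac{(1-\theta)(2-\theta)}{1+\beta}\big(\sqrt{2\lambda}+t\big)\ge\sqrt{8\lambda}+2z_\delta-O_\delta\Big(\frac{\ln\lambda}{\sqrt\lambda}+\frac\lambda{\sqrt T}\Big).\qquad∎$$

## D Additional discussion

### D.1 Computation

Our results concern gradient queries. A round of the game takes $O(Kd)$ arithmetic operations, one projection onto $\mathcal X$ and the solution of one monotone scalar equation. The probes also project onto the sets $\mathcal X_r$.

When the probes in $\mathrm{Range}$ succeed, Lemma 4 gives $K\le\lambda e^\lambda\cdot\mathrm{poly}(1/\delta)$. This is nearly logarithmic in $\bar d/r_\varepsilon$, but the polynomial has large degree, and the method of [4] is much cheaper per query. The remainder in (1) also decays very slowly. Algorithm 1 is meant to identify the optimal rate, and we make no claim about its practical performance.

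### D.2 Remaining questions

When $\ln(1/\delta)=o(\ln\ln\rho)$ and $T\ge(\ln\ln\rho)^2$, (11) and Theorem 2 applied with $\delta=1/2$ show that the leading term is still $\sqrt{8\ln\ln\rho}$. For smaller $\delta$, Theorem 1 matches the lower bound of [5] only up to a constant factor, and we do not determine that constant. We also leave open whether the constant $\sqrt8$ can be retained while adapting to the observed gradient norms, as [4] does up to double-logarithmic factors.
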